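# A short proof of global convergence of the Newton method for convex stochastic control problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gobet and Grangereau proved that Newton's method, with a line search on the uniform norm of the gradient, converges from every bounded initial control for a class of stochastic control problems in a general filtration, and that the convergence is eventually quadratic. In this class the state solves a linear ODE with bounded random data. The costs are convex and have bounded Lipschitz Hessians and bounded values and gradients at the origin, and the running cost is strongly convex in the control. Their proof inverts the Hessian of the cost functional through a Riccati Backward Stochastic Differential Equation (BSDE). We give a proof that uses no Riccati equation, no BSDE theory and no stochastic integral. The inverse Hessian is bounded by one integration by parts, the Cauchy–Schwarz inequality and Gronwall's lemma. The original theorem is scalar, while this argument is the same in every finite dimension. We recover all its conclusions, after correcting one constant in the preprint's statement.

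## 1 Introduction

This paper gives a short proof of the convergence theorem of Gobet and Grangereau [GG22, Theorem 3.15]. Statement numbers refer throughout to the preprint version of that work. The theorem concerns Newton's method for the problem

$$
\mathcal J(u):=\mathbb E\left[\int_0^T l(t,u_t,X^u_t)\,\mathrm dt+\Psi(X^u_T)\right]\longrightarrow\min_u,
\qquad X^u_t=x_0+\int_0^t\alpha_su_s\,\mathrm ds,
\tag{1.1}
$$

where $\alpha$, $l$ and $\Psi$ are random and the costs are smooth and convex.

The Hessian of $\mathcal J$ need not be Lipschitz on square-integrable controls [GG22, Example 3.9], so the method is studied on bounded controls. The difficulty is then to invert the Hessian in the uniform norm, with a bound that does not depend on the current control.

**State of the art.** The only earlier proof that we know of is the one in [GG22]. It first identifies the Newton step with the solution of an auxiliary linear-quadratic problem, hence of a linear forward-backward system (Theorem 2.9). It then solves a Riccati BSDE, using truncation and the existence and comparison theorems for BSDEs (Lemma 3.5), and an affine BSDE (Lemma 3.6). Stochastic integration by parts shows that these two equations decouple the system (Theorem 3.7). The uniform bound is read off the resulting formula (Corollary 3.8, Lemma 3.10 and Theorem 3.11). The comparison step is specific to dimension one. For deterministic problems with nonlinear dynamics, Feng and Zhang [FZ26] prove local quadratic convergence in the uniform norm, also through linear-quadratic theory and a Riccati equation.

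The tools used below come from the theory of monotone forward-backward equations. Pairing the state with the adjoint process, and obtaining existence by continuation, are ideas of [HP95; Yon97; PW99]. Using this pairing from an intermediate time to bound the adjoint by the state is a familiar way to obtain Lipschitz decoupling fields; see [CD15; ARY19]. In general filtrations, Keyworth [Key26] solves related systems by duality and continuation in square-integrable norms.

The two-phase analysis of a Newton method damped according to its residual is classical; see [BV04, Section 10.3.3] and [PT17]. For that part we give a condensed form of the argument in [GG22].

**Our contributions.** We replace the whole construction of the inverse Hessian by a direct estimate, Proposition 3.1. Suppose that the Hessian sends a bounded control $v$ to $w$, and let $X$ and $Y$ be the corresponding variations of the state and the adjoint. Convexity gives

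$$|Y_t|\le c\,|X_t|+c\sqrt{\|v\|\,\|w\|}.$$

Since $X_t$ depends only on the past of $v$, Gronwall's lemma applies path by path and yields $\|v\|\le c'\|w\|$. Surjectivity follows from a Neumann series. The only result on stochastic processes that we need is that martingales have càdlàg modifications.

Theorem 3.2 then gives the convergence theorem under its original assumptions, for states and controls of any finite dimension. One inequality in the preprint's statement has a different constant from the one its proof yields. We prove the latter and show in Remark 3.3 that the former can fail.

**Organization of the paper.** Section 2 lists the assumptions and records a duality identity and the derivatives of $\mathcal J$. Section 3 inverts the Hessian and proves convergence. The routine proofs for Section 2 are in Section 4. No result of [GG22] is used.

**Notations.**

▷ *Vectors and matrices.* We write $x\cdot y$ for the scalar product and $|\cdot|$ for the Euclidean norm and the induced matrix norm. Symmetric matrices are ordered as quadratic forms.

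▷ *Probability.* The horizon $T>0$ is fixed. The filtration $(\mathcal F_t)_{0\le t\le T}$ is complete and right-continuous, $\mathcal P$ is its predictable $\sigma$-field, and $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_t]$. For a càdlàg process $Y$ we set $Y_{0-}:=Y_0$.

▷ *Spaces.* For a process $v$, $\|v\|$ is the least constant $c$ such that, almost surely, $|v_t|\le c$ for all $t$. For a random variable, $\|\cdot\|$ is the essential supremum norm. The Banach space of predictable processes with $\|v\|<\infty$, up to indistinguishability, is denoted by $\mathbb H^\infty$. The operator norm on $\mathcal L(\mathbb H^\infty)$ is also written $\|\cdot\|$. The space $\mathbb H^2$ consists of the square-integrable predictable processes, with $\langle w,v\rangle:=\mathbb E\int_0^Tw_t\cdot v_t\,\mathrm dt$. These are the spaces $\mathbb H^{\infty,\infty}_{\mathcal P}$ and $\mathbb H^{2,2}_{\mathcal P}$ of [GG22].

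## 2 The control problem: assumptions and first properties

### 2.1 Assumptions

Controls take values in $\mathbb R^m$ and states in $\mathbb R^d$. Primes denote derivatives in $(u,x)$ for $l$ and in $x$ for $\Psi$. The following assumptions hold throughout.

**(Dyn)** The $d\times m$ matrix process $\alpha$ is predictable and bounded. The initial state $x_0$ is $\mathcal F_0$-measurable and bounded.

**(Reg)** The cost $l$ is $\mathcal P\otimes\mathcal B(\mathbb R^{m+d})$-measurable and $C^2$ in $(u,x)$. The cost $\Psi$ is $\mathcal F_T\otimes\mathcal B(\mathbb R^d)$-measurable and $C^2$ in $x$. Uniformly in $(t,\omega)$, the values of $l,l',\Psi,\Psi'$ at the origin are bounded, and the Hessians $l'',\Psi''$ are Lipschitz and bounded in norm by a constant $\Lambda$.

**(Conv)** The cost $l$ is convex in $(u,x)$, the cost $\Psi$ is convex in $x$, and $l''_{uu}\ge\mu I$ for a constant $\mu>0$.

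For $m=d=1$, these follow from the hypotheses (Lin-Dyn), (Reg-5) and (Conv-2) of [GG22, Theorem 3.15]. The costs grow at most quadratically, so $\mathcal J$ is finite on $\mathbb H^2$.

### 2.2 Adjoint process and duality

For $v\in\mathbb H^2$, set $\dot X^v_t:=\int_0^t\alpha_sv_s\,\mathrm ds$, so that $X^{u+v}=X^u+\dot X^v$.

Let $p$ and $q$ be bounded predictable processes with values in $\mathbb R^m$ and $\mathbb R^d$, and let $\xi$ be a bounded $\mathcal F_T$-measurable vector in $\mathbb R^d$. Define

$$
Y_t:=\mathbb E_t\left[\xi+\int_t^Tq_s\,\mathrm ds\right],
\qquad
\mathcal A(p,q,\xi)_t:=p_t+\alpha_t^\top Y_{t-}.
\tag{2.1}
$$

The process $Y$ is a martingale minus $\int_0^\cdot q_s\,\mathrm ds$, and we take its càdlàg version. Its left limits form a predictable process bounded by $\|\xi\|+T\|q\|$. Hence $\mathcal A$ is a bounded linear map into $\mathbb H^\infty$ for the uniform norms.

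**Lemma 2.1 (Duality).** *Let $w=\mathcal A(p,q,\xi)$, $v\in\mathbb H^2$ and $X=\dot X^v$. For each $t\in[0,T]$, almost surely,*

$$
\mathbb E_t\left[\xi\cdot X_T+\int_t^T(p_s\cdot v_s+q_s\cdot X_s)\,\mathrm ds\right]
=Y_t\cdot X_t+\mathbb E_t\left[\int_t^Tw_s\cdot v_s\,\mathrm ds\right].
\tag{2.2}
$$

The proof, an ordinary integration by parts, is in Section 4.1.

### 2.3 Derivatives of the cost and optimality

Let $S$ be a predictable process of symmetric matrices of size $m+d$, with blocks $S^{11},S^{12},S^{21},S^{22}$. Let $G$ be an $\mathcal F_T$-measurable symmetric matrix of size $d$. If both are bounded, define an operator $H_{S,G}$ on $\mathbb H^\infty$ by

$$
H_{S,G}\,v:=\mathcal A(p,q,\xi),
\qquad
\begin{pmatrix}p_t\\ q_t\end{pmatrix}:=S_t\begin{pmatrix}v_t\\ \dot X^v_t\end{pmatrix},
\qquad
\xi:=G\dot X^v_T.
\tag{2.3}
$$

This operator is bounded and depends linearly on $(S,G)$. We call the pair $(S,G)$ *admissible* if

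$$0\le S\le\Lambda I,\qquad 0\le G\le\Lambda I,\qquad S^{11}\ge\mu I.$$

For every control $u$, the pair $S^u_t:=l''(t,u_t,X^u_t)$, $G^u:=\Psi''(X^u_T)$ is admissible. For $u\in\mathbb H^\infty$, set

$$
\nabla\mathcal J(u):=\mathcal A\big(l'_u(\cdot,u,X^u),\ l'_x(\cdot,u,X^u),\ \Psi'(X^u_T)\big)\in\mathbb H^\infty.
\tag{2.4}
$$

**Proposition 2.2.**

1. *On $\mathbb H^\infty$, the Fréchet derivative of $\mathcal J$ at $u$ is $\langle\nabla\mathcal J(u),\cdot\rangle$, and that of $\nabla\mathcal J$ is $\nabla^2\mathcal J(u):=H_{S^u,G^u}$. The map $\nabla^2\mathcal J:\mathbb H^\infty\to\mathcal L(\mathbb H^\infty)$ is bounded and Lipschitz.*
2. *If $u\in\mathbb H^\infty$ and $\nabla\mathcal J(u)=0$, then $u$ minimizes $\mathcal J$ over $\mathbb H^2$. Every minimizer equals $u$, $\mathrm d\mathbb P\otimes\mathrm dt$-a.e.*

This follows from Taylor's formula; see Section 4.2.

## 3 The Newton method on bounded controls

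### 3.1 Existence and size of the Newton step

**Proposition 3.1 (Uniform invertibility).** *There is a constant $M_0$, depending only on $T$, $\Lambda$, $\mu$ and $\|\alpha\|$, such that for every admissible pair $(S,G)$ the operator $H_{S,G}$ is invertible on $\mathbb H^\infty$ and $\|H_{S,G}^{-1}\|\le M_0$.*

*Proof.* Write $H:=H_{S,G}$, $a:=\|\alpha\|$ and $\kappa:=(1+T)\Lambda$. Take $v\in\mathbb H^\infty$, set $w:=Hv$ and $X:=\dot X^v$, and let $p,q,\xi,Y$ be given by (2.3) and (2.1).

*Step 1: the adjoint is bounded by the state.* A symmetric matrix $Q$ with $0\le Q\le\Lambda I$ satisfies $|Qz|^2\le\Lambda\,z\cdot Qz$, as one sees by diagonalizing it. Therefore

$$|\xi|^2\le\Lambda\,\xi\cdot X_T,\qquad |q_s|^2\le\Lambda\,(p_s\cdot v_s+q_s\cdot X_s).$$

The Cauchy–Schwarz inequality, these two bounds and (2.2) give

$$
|Y_t|^2\le(1+T)\,\mathbb E_t\left[|\xi|^2+\int_t^T|q_s|^2\,\mathrm ds\right]
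\le\kappa\,\big(|Y_t|\,|X_t|+T\|v\|\,\|w\|\big).
$$

Solving this quadratic inequality, we get

$$
|Y_t|\le\kappa|X_t|+\delta,\qquad\text{where }\delta:=\sqrt{\kappa T\|v\|\,\|w\|}.
\tag{3.1}
$$

Since $Y$ is càdlàg and $X$ is continuous, almost surely (3.1) holds for all $t$, and also with $Y_{t-}$ in place of $Y_t$.

*Step 2: a priori bound.* The equation $w=Hv$ reads $S^{11}_tv_t=w_t-S^{12}_tX_t-\alpha_t^\top Y_{t-}$. Use (3.1) and $|X_t|\le a\int_0^t|v_s|\,\mathrm ds$. Almost surely, for all $t$,

$$\mu|v_t|\le\|w\|+a\delta+a(\Lambda+a\kappa)\int_0^t|v_s|\,\mathrm ds.$$

Set $K:=\mu^{-1}\exp\big(a(\Lambda+a\kappa)T/\mu\big)$. Gronwall's lemma on each path, followed by $\sqrt{xy}\le(x+y)/2$, gives

$$\|v\|\le K\|w\|+Ka\delta\le K\|w\|+\tfrac12\|v\|+\tfrac12K^2a^2\kappa T\,\|w\|.$$

As $\|v\|$ is finite, we conclude that

$$
\|v\|\le M_0\|Hv\|,\qquad M_0:=2K+K^2a^2\kappa T.
\tag{3.2}
$$

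*Step 3: invertibility.* We use the method of continuity. The operator $\mu\,\mathrm{Id}$ comes from the admissible pair $(\mathrm{diag}(\mu I,0),0)$, and admissible pairs form a convex set. So (3.2) holds for every operator

$$H_\theta:=(1-\theta)\mu\,\mathrm{Id}+\theta H,\qquad\theta\in[0,1].$$

If $H_\theta$ is invertible, then $\|H_\theta^{-1}\|\le M_0$. By the Neumann series, $H_{\theta'}$ is then invertible whenever $|\theta'-\theta|\,M_0\,\|H-\mu\,\mathrm{Id}\|<1$. Starting from $H_0=\mu\,\mathrm{Id}$, we reach $H_1=H$ in finitely many equal steps. □

### 3.2 Global convergence with the gradient line search

The method below is Algorithm 5 of [GG22], with the line search of their Algorithm 4. We omit the stopping tolerance, which only truncates the sequence.

> **Algorithm 1.** Fix $u^{(0)}\in\mathbb H^\infty$ and $\beta,\gamma\in(0,1)$. For $k=0,1,2,\dots$:
>
> 1. Set $r_k:=\|\nabla\mathcal J(u^{(k)})\|$ and $\Delta^{(k)}:=-\nabla^2\mathcal J(u^{(k)})^{-1}\nabla\mathcal J(u^{(k)})$.
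> 2. Let $\sigma_k$ be the first $\sigma$ in the list $1,\beta,\beta^2,\dots$ that passes the test $\|\nabla\mathcal J(u^{(k)}+\sigma\Delta^{(k)})\|\le(1-\gamma\sigma)\,r_k$.
> 3. Set $u^{(k+1)}:=u^{(k)}+\sigma_k\Delta^{(k)}$.

**Theorem 3.2.** *Assume* **(Dyn)**, **(Reg)** *and* **(Conv)**. *Then $\mathcal J$ is of class $C^2$ on $\mathbb H^\infty$, and its first and second derivatives are Lipschitz. Each $\nabla^2\mathcal J(u)$ is an isomorphism of $\mathbb H^\infty$, and*

$$M:=\sup_{u\in\mathbb H^\infty}\|\nabla^2\mathcal J(u)^{-1}\|<\infty.$$

*Algorithm 1 is well defined for all $u^{(0)}\in\mathbb H^\infty$ and $\beta,\gamma\in(0,1)$. Let $L>0$ be any Lipschitz constant of $\nabla^2\mathcal J$, and set*

$$C:=\frac{LM^2}{2},\qquad\eta:=\frac{\beta\gamma(1-\gamma)}{C},\qquad k_1:=\inf\{k\ge0:\ Cr_k\le1-\gamma\}.$$

*Then $k_1\le r_0/\eta$. The iterates converge in $\mathbb H^\infty$ to a control $u^*$, which is the unique minimizer of $\mathcal J$ in $\mathbb H^2$. For every $k\ge k_1$ we have $\sigma_k=1$ and*

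$$
Cr_{k+1}\le(Cr_k)^2,\qquad r_k\le\frac{(1-\gamma)^{2^{k-k_1}}}{C},
\tag{3.3}
$$

$$
\|u^{(k)}-u^*\|\le\frac{M}{\gamma C}\,(1-\gamma)^{2^{k-k_1}},
\tag{3.4}
$$

$$
\|u^{(k+1)}-u^*\|\le\frac{LM}{2}\,\|u^{(k)}-u^*\|^2.
\tag{3.5}
$$

*Proof.* The regularity of $\mathcal J$ follows from Proposition 2.2 and the bound $|\langle w,v\rangle|\le T\|w\|\,\|v\|$. Proposition 3.1 gives invertibility and $M\le M_0$. Since $\nabla^2\mathcal J$ is $L$-Lipschitz,

$$
\|\nabla\mathcal J(u+h)-\nabla\mathcal J(u)-\nabla^2\mathcal J(u)h\|\le\tfrac L2\|h\|^2.
\tag{3.6}
$$

Take $u=u^{(k)}$ and $h=\sigma\Delta^{(k)}$ with $\sigma\in(0,1]$. As $\|\Delta^{(k)}\|\le Mr_k$, we obtain

$$
\|\nabla\mathcal J(u^{(k)}+\sigma\Delta^{(k)})\|\le(1-\sigma)r_k+C\sigma^2r_k^2.
\tag{3.7}
$$

Thus $\sigma$ passes the test whenever $C\sigma r_k\le1-\gamma$. In particular the line search terminates, and $(r_k)$ is nonincreasing.

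*Before $k_1$.* For $k<k_1$ we have $C\sigma_kr_k>\beta(1-\gamma)$. Indeed, either $\sigma_k=1$ and $Cr_k>1-\gamma$, or $\sigma_k/\beta$ failed the test. Hence $r_{k+1}\le r_k-\gamma\sigma_kr_k\le r_k-\eta$. Since the $r_k$ are nonnegative, $k_1\le r_0/\eta$.

*From $k_1$ on.* For $k\ge k_1$ we have $Cr_k\le1-\gamma$, so $\sigma_k=1$. Then (3.7) gives the first inequality in (3.3), and the second follows by induction. Moreover $r_{k+1}\le(1-\gamma)r_k$, so

$$\sum_{j\ge k}\|u^{(j+1)}-u^{(j)}\|\le M\sum_{j\ge k}r_j\le\frac{Mr_k}{\gamma}.$$

The iterates therefore converge to some $u^*\in\mathbb H^\infty$, and (3.4) holds. By continuity $\nabla\mathcal J(u^*)=0$, so $u^*$ is the unique minimizer by Proposition 2.2. Finally,

$$\nabla^2\mathcal J(u^{(k)})\,(u^{(k+1)}-u^*)=\nabla\mathcal J(u^*)-\nabla\mathcal J(u^{(k)})-\nabla^2\mathcal J(u^{(k)})\,(u^*-u^{(k)}),$$

and (3.6) gives (3.5). □

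**Remark 3.3 (Comparison of constants).** Requiring $L>0$ loses nothing. If $\nabla^2\mathcal J$ is constant, then (3.7) holds with $C=0$ and $u^{(1)}=u^*$.

The quantities $C$, $\eta$, $k_1$ and the bounds (3.3) and (3.4) are those of [GG22, Theorem 3.15]. In place of (3.5), the preprint states an inequality equivalent to

$$
\|u^{(k+1)}-u^*\|\le C\,\|u^{(k)}-u^*\|^2,\qquad k\ge k_1,
\tag{3.8}
$$

although its proof yields the constant $LM/2=C/M$. If $M\ge1$, then (3.5) implies (3.8). If $M<1$, then (3.8) can fail.

To see this, take $m=d=1$, $\alpha=0$, $x_0=0$, $\Psi=0$ and $l=\lambda(u^2-\cos u)$ with $\lambda>0$. Then $u^*=0$, $M=1/\lambda$, the best Lipschitz constant is $L=\lambda$, and $C=1/(2\lambda)$. Start from the constant control $s:=\frac23(1-\gamma)$. Since $Cr_0=(2s+\sin s)/2\le1-\gamma$, we have $k_1=0$, and

$$u^{(1)}\equiv\frac{s\cos s-\sin s}{2+\cos s}\ne0.$$

This value does not depend on $\lambda$. But (3.8) would give $\|u^{(1)}\|\le s^2/(2\lambda)$, which is false for large $\lambda$.

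## 4 Proofs of the preliminary results

### 4.1 Proof of Lemma 2.1

Set $R_s:=\xi+\int_s^Tq_r\,\mathrm dr$, so that $Y_s=\mathbb E_s[R_s]$. The paths of $R$ and $X$ are absolutely continuous, and the product rule gives

$$\xi\cdot X_T+\int_t^Tq_s\cdot X_s\,\mathrm ds=R_t\cdot X_t+\int_t^TR_s\cdot\alpha_sv_s\,\mathrm ds.$$

All terms are integrable, because $\xi,q,R,\alpha$ are bounded and $v\in\mathbb H^2$. Apply $\mathbb E_t$. Since $X$ and $\alpha v$ are adapted, Fubini's theorem and the tower property allow us to replace $R$ by $Y$ on the right. Inside the integral we may further replace $Y_s$ by $Y_{s-}$, as a càdlàg path has countably many jumps. Adding $\mathbb E_t\int_t^Tp_s\cdot v_s\,\mathrm ds$ to both sides gives (2.2). □

### 4.2 Proof of Proposition 2.2

Let $u\in\mathbb H^\infty$, $v\in\mathbb H^2$ and $z:=(v,\dot X^v)$. Expand $l$ and $\Psi$ by Taylor's formula with integral remainder, and rewrite the first-order terms using (2.2) at $t=0$. This gives

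$$
\mathcal J(u+v)=\mathcal J(u)+\langle\nabla\mathcal J(u),v\rangle
+\frac12\,\mathbb E\left[\int_0^Tz_t\cdot\bar S_tz_t\,\mathrm dt+\dot X^v_T\cdot\bar G\dot X^v_T\right],
\tag{4.1}
$$

where $(\bar S,\bar G):=\int_0^12(1-\theta)\,(S^{u+\theta v},G^{u+\theta v})\,\mathrm d\theta$. This pair is an average of admissible pairs, so it is admissible.

*Proof of 1.* Let $v\in\mathbb H^\infty$. Then $\|z\|\le(1+T\|\alpha\|)\|v\|$, so the last term of (4.1) is $O(\|v\|^2)$. This identifies the derivative of $\mathcal J$.

Since $l''$ and $\Psi''$ are Lipschitz, the remainders

$$l'(\cdot,u+v,X^{u+v})-l'(\cdot,u,X^u)-S^uz,
\qquad
\Psi'(X^{u+v}_T)-\Psi'(X^u_T)-G^u\dot X^v_T$$

are $O(\|v\|^2)$ in the uniform norm. Applying the bounded linear map $\mathcal A$ gives

$$\|\nabla\mathcal J(u+v)-\nabla\mathcal J(u)-H_{S^u,G^u}v\|=O(\|v\|^2),$$

which identifies the derivative of $\nabla\mathcal J$.

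By **(Reg)**, the map $u\mapsto(S^u,G^u)$ is bounded and Lipschitz for the uniform norms. By (2.3), the map $(S,G)\mapsto H_{S,G}$ is bounded and linear. Their composition $\nabla^2\mathcal J$ is therefore bounded and Lipschitz.

*Proof of 2.* If $\nabla\mathcal J(u)=0$, then (4.1) shows that $\mathcal J(u+v)\ge\mathcal J(u)$ for all $v\in\mathbb H^2$. Equality forces $z\cdot\bar Sz=0$, and hence $\bar Sz=0$, $\mathrm d\mathbb P\otimes\mathrm dt$-a.e. The first block row of this equation gives

$$\mu|v_t|\le\Lambda|\dot X^v_t|\le\Lambda\|\alpha\|\int_0^t|v_s|\,\mathrm ds\qquad\mathrm d\mathbb P\otimes\mathrm dt\text{-a.e.}$$

By Gronwall's lemma, $v=0$ almost everywhere. □

## 5 Conclusion

Under **(Dyn)**, **(Reg)** and **(Conv)**, the convergence of Newton's method for (1.1) rests on the pathwise bound (3.1), which follows from convexity and duality. Neither the dimension nor the type of filtration enters the argument. The proof gives no feedback formula for the Newton step. The Riccati representation of Gobet and Grangereau does, and it remains useful for computing that step.
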